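\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Robust exploratory mean-variance problem\\ with joint drift and covariance uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the entropy-regularized mean-variance problem in continuous time when the drift and the covariance matrix are both uncertain. The two coefficients are adapted processes with values in a fixed closed convex set, on which the determinant of the covariance attains its maximum and the Sharpe ratio is bounded away from zero. We construct a saddle point from the classical solution of a one-dimensional fully nonlinear parabolic equation. The robust policy is Gaussian and the worst scenario is unique. The known rule of investing as in a model with minimal Sharpe ratio remains valid exactly when some such model also has maximal determinant. Otherwise the worst scenario is random, the value function is not quadratic, and no robust policy has a deterministic exploration covariance. For deterministic scenarios we solve the game explicitly, up to a static convex problem and one scalar equation.
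\end{abstract}

\noindent\textbf{Key words:} model uncertainty, covariance uncertainty, exploratory mean-variance analysis, saddle point, separation principle

\section{Introduction}

This paper treats the exploratory mean-variance problem of an investor who knows neither the expected returns of the assets nor their covariance matrix. The exploratory formulation is due to Wang, Zariphopoulou and Zhou \cite{WZZ}. The investor draws her portfolio from a density and is rewarded for the entropy of that density. For known market coefficients, Wang and Zhou \cite{WZ} and Wang \cite{Wang} solved this version of the problem of Zhou and Li \cite{ZL}. The value function is quadratic, and the optimal density is Gaussian with a covariance that depends on time only.

Without exploration, robust mean-variance problems obey a separation principle: one finds the model with the smallest Sharpe ratio and invests as if it were true. See Jin and Zhou \cite{JZ} for uncertain drift, Ismail and Pham \cite{IP} for uncertain covariance, and Pham, Wei and Zhou \cite{PWZ} for uncertain drift and correlation. Mou, Zhang and Zhou \cite[Theorem 2]{MZZ} showed that the principle survives exploration when the volatility is known and the risk premium ranges over a closed convex set that excludes the origin. They left volatility uncertainty aside. Other work combining entropy regularization with model uncertainty concerns a Bayesian drift \cite{Au}, optimal stopping \cite{YWP}, infinite-horizon control with an unknown constant parameter \cite{HWW}, and scalar linear-quadratic control driven by a $G$-Brownian motion \cite{LFF}. To our knowledge, the exploratory mean-variance game with uncertain covariance has not been solved.

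Covariance uncertainty creates a conflict that is absent from \cite{MZZ} and from \cite{IP,PWZ}. A small Sharpe ratio makes investment unprofitable, while a large determinant of the covariance makes exploration expensive. In general no model does both. The adversary must compromise, and the best compromise depends on the investor's wealth. The quadratic ansatz of these papers then fails.

Our main result, Theorem \ref{main}, gives a saddle point for every closed convex set of drift-covariance pairs on which the determinant attains its maximum and the Sharpe ratio is bounded away from zero. The set need not be bounded or a product, and a model with minimal Sharpe ratio need not exist. The theorem covers the Lagrangian criterion of \cite{MZZ} and also the mean-variance criterion itself, for which a single feedback policy is optimal against all adapted scenarios. It shows moreover that the worst scenario is unique. The saddle point of \cite{MZZ} is the case of a known covariance. Theorem \ref{dichotomy} then determines, within this class, exactly when the separation principle holds. When it fails the loss can be arbitrarily large: in a two-asset example, the worst-case cost of the minimal Sharpe ratio rule diverges while the value of the game stays bounded above.

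The proof combines several classical tools. We use a quadratic embedding as in \cite{ZL}, a Legendre transform as in convex duality for portfolio choice \cite{KLS}, and an adjoint martingale as in the convex maximum principle \cite{Bismut}. The transformed equation is still fully nonlinear. We solve it through a quasilinear equation for its time derivative, for which explicit barriers give two-sided bounds on the second derivative of the value function.

Section \ref{s2} sets up the model, and Section \ref{s3} proves the saddle point theorem. Section \ref{s4} describes the effect of covariance uncertainty on the robust strategy, and Section \ref{s5} concludes. Two technical proofs are placed in the appendices.

\section{Portfolio models}\label{s2}

Fix a horizon $T>0$, an exploration weight $c>0$, and a filtered probability space satisfying the usual conditions and carrying a real Brownian motion $B$. A model for $d$ risky assets is a pair $\theta=(b,\Sigma)\in\R^d\times\mathbb S^d_{++}$. Here $b$ is the excess return and $\Sigma$ is the positive definite covariance matrix. With $'$ denoting transposition, put
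\[
k(\theta)=\Sigma^{-1}b,\qquad R(\theta)=b'\Sigma^{-1}b,\qquad L(\theta)=\ln\det\Sigma,\qquad \kappa=\frac{cd}{2}.
\]
Thus $R$ is the squared Sharpe ratio. The following hypothesis is in force throughout.

\begin{hypothesis}\label{hyp}
The uncertainty set $\Theta\subset\R^d\times\mathbb S^d_{++}$ is nonempty, convex and relatively closed. The function $L$ attains its maximum on $\Theta$, and $R_*:=\inf_\Theta R>0$.
\end{hypothesis}

For example, the hypothesis holds for every nonempty compact convex set on which $b\ne0$.

A \emph{scenario} is a progressively measurable $\Theta$-valued process $\theta_t=(b_t,\Sigma_t)$ with $\int_0^T|b_t|\,dt<\infty$ a.s. A \emph{policy} $\nu$ assigns to each time $t$ and wealth $x$ a probability density $\nu_t(\cdot\,|x)$ on $\R^d$ with finite second moments. It may also depend on the sample point in a progressively measurable way. We write $\nu_t=\nu_t(\cdot\,|X_t)$ for the \emph{realized density}, and $m_t$, $C_t$ for its mean and covariance. As in \cite{Wang,MZZ}, the discounted exploratory wealth satisfies
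\begin{equation}\label{wealth}
dX_t=b_t'm_t\,dt+\sqrt{m_t'\Sigma_tm_t+\tr(\Sigma_tC_t)}\;dB_t,\qquad X_0=x_0 .
\end{equation}
We admit the policies for which \eqref{wealth} has a unique strong solution in every scenario.

Let $h(\nu_t)=\int\nu_t\ln\nu_t\,dv$. The pair $(\theta,\nu)$ is \emph{integrable} if
\[
\E\Big[X_T^2+\int_0^T\big(|m_t|^2+\tr C_t+|h(\nu_t)|\big)dt\Big]<\infty .
\]
For such a pair set $H(\theta,\nu)=c\,\E\int_0^Th(\nu_t)dt$. Given a target $l\in\R$, a multiplier $\omega\in\R$ and a risk tolerance $\lambda\ge0$, define
\begin{align*}
M_\omega(\theta,\nu)&=\E(X_T-\omega)^2+H(\theta,\nu)-(\omega-l)^2,\\
J_\lambda(\theta,\nu)&=\Var X_T-2\lambda(\E X_T-x_0)+H(\theta,\nu).
\end{align*}
Both costs are $+\infty$ for other pairs. The first is the criterion of \cite{MZZ}, and the second is the exploratory mean-variance criterion. Expanding the square gives
\begin{equation}\label{embed}
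J_\lambda=M_\omega+(\omega-l)^2+\lambda^2+2\lambda(x_0-\omega)-(\E X_T-\omega+\lambda)^2 .
\end{equation}
For either cost, a \emph{robust policy} minimizes the supremum over scenarios, and a \emph{worst scenario} maximizes the infimum over policies.

\begin{remark}
In \cite{MZZ} the volatility $\sigma_t$ is known and deterministic, and the risk premium lies in a closed convex set $\Xi\not\ni0$. Taking $\sigma_tv$ as the action in place of $v$ changes the entropy only by a deterministic term. It turns that problem into ours with $\Theta=\Xi\times\{I\}$.
\end{remark}

Below, $K$ denotes a positive constant that may change from line to line.

\section{Optimal solution under joint uncertainty}\label{s3}

We first solve the Isaacs equation. Next we identify the best response to a fixed scenario. These two steps are then combined to give the saddle point.

\subsection{Classical solution of the Isaacs equation}

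In the variable $y=x-\omega$, dynamic programming suggests the equation
\[
U_t+\min_\nu\max_{\theta\in\Theta}\mathcal H(U_y,1/U_{yy};\theta,\nu)=0,\qquad U(T,y)=y^2,
\]
where, for a density $\nu$ with mean $m$ and covariance $C$,
\[
\mathcal H(p,w;\theta,\nu)=p\,b'm+\frac{m'\Sigma m+\tr(\Sigma C)}{2w}+c\,h(\nu).
\]
For fixed $\theta$, the minimizing density is
\[
\nu[p,w,\theta]:=\mathcal N\big(-pw\,k(\theta),\ cw\,\Sigma^{-1}\big).
\]
Since $h(\mathcal N(m,C))=-\frac12\ln\det(2\pi eC)$, substitution gives
\begin{equation}\label{H1}
\mathcal H(p,w;\theta,\nu[p,w,\theta])=-\tfrac12\{zR(\theta)-cL(\theta)\}-\kappa\ln(2\pi cw),\qquad z=p^2w .
\end{equation}
This leads to the static convex problem
\begin{equation}\label{static}
G(z)=\tfrac12\min_{\theta\in\Theta}\{zR(\theta)-cL(\theta)\},\qquad z\ge0 .
\end{equation}
Its solutions form a central path in the sense of determinant maximization \cite{VBW}.

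Let $\hat\theta(z)=(\hat b(z),\hat\Sigma(z))$ be the minimizer for $z>0$. Let $\hat\theta(0)$ minimize $R$ among the maximizers of $L$. We write $\hat R(z)$, $\hat k(z)$, $\hat L(z)$ for the values of $R$, $k$, $L$ at $\hat\theta(z)$, and set $R_0=\hat R(0)$.

\begin{lemma}\label{path}
For each $z\ge0$ the point $\hat\theta(z)$ exists and is unique. Moreover:
\begin{itemize}
\item[(i)] For all $z\ge0$ and $\theta=(b,\Sigma)\in\Theta$,
\[
D_z(\theta):=z\big\{\hat R(z)-2\hat k(z)'b+\hat k(z)'\Sigma\hat k(z)\big\}+c\big\{\tr(\hat\Sigma(z)^{-1}\Sigma)-d\big\}\le0,
\]
with equality at $\theta=\hat\theta(z)$.
\item[(ii)] The path $\hat\theta$ is continuous on $[0,\infty)$, and $\hat R$ is nonincreasing with limit $R_*$. The function $G$ is $C^1$, with $G'=\hat R/2$.
\item[(iii)] $\Sigma$ is bounded on $\Theta$, the functions $\hat k$ and $\hat b$ are bounded, and $\tr\hat\Sigma(z)^{-1}\le K(1+z)$.
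\item[(iv)] The maps $r\mapsto\hat\Sigma(r^2)$, $r\mapsto r\hat k(r^2)$ and $r\mapsto r\hat R(r^2)$ are locally Lipschitz on $\R$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{A}. Part (i) is the exploratory counterpart of the static saddle point inequality in \cite{PWZ}.

For $p\in\R$ and $w>0$, define
\[
F(p,w)=G(p^2w)+\kappa\ln(2\pi cw),\qquad a(p,w)=F_w(p,w)=\tfrac12\hat R(p^2w)p^2+\frac{\kappa}{w}.
\]
Another substitution shows that, with $z=p^2w$,
\begin{equation}\label{H2}
F(p,w)+\mathcal H\big(p,w;\theta,\nu[p,w,\hat\theta(z)]\big)=\tfrac12D_z(\theta)\le0\qquad\text{for all }\theta\in\Theta .
\end{equation}
The Isaacs equation therefore reads $U_t=F(U_y,1/U_{yy})$. We solve it through its Legendre transform
\begin{equation}\label{dual}
W_t+F(p,W_{pp})=0,\qquad W(T,p)=p^2/4 .
\end{equation}

\begin{proposition}\label{pde}
Equation \eqref{dual} has exactly one solution $W\in C^{1,2}([0,T]\times\R)$ for which $w:=W_{pp}$ lies between two positive constants. It is even in $p$. With $\Lambda=e^{R_0T}R_0/R_*$ and $\gamma=G(0)+\kappa\ln(\pi c)$, it satisfies
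\begin{equation}\label{bounds}
\underline w:=\frac{R_*}{2R_0}\le w\le\overline w:=\frac{e^\Lambda}{2},\qquad W(0,p)\ge(1+R_*T)\frac{p^2}{4}+\gamma T .
\end{equation}
On $[0,T)\times\R$ the function $w$ is $C^1$, the function $W_p$ is $C^{1,2}$, and
\begin{equation}\label{Wp}
W_{pt}+a(p,w)\,W_{ppp}=-\hat R(p^2w)\,pw .
\end{equation}
\end{proposition}

The proof is in Appendix \ref{B}. Now set
\[
U(t,y)=\sup_p\{py-W(t,p)\}.
\]
The map $W_p(t,\cdot)$ is an odd, increasing, bi-Lipschitz bijection of $\R$, and its inverse is $U_y(t,\cdot)$. Hence $U\in C^{1,2}([0,T]\times\R)$ and $U(T,y)=y^2$. At $p=U_y(t,y)$ we have
\begin{equation}\label{primal}
U_{yy}=1/w(t,p),\qquad U_t=F(p,w(t,p)).
\end{equation}
Also, by \eqref{bounds},
\begin{equation}\label{Ugrowth}
\frac{y^2}{2\overline w}-K\le U(t,y)\le K(1+y^2),\qquad U(0,y)\le\frac{y^2}{1+R_*T}-\gamma T .
\end{equation}

\subsection{Best response to a fixed scenario}

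The next lemma allows the scenario to be random, and it treats both costs at once.

\begin{lemma}\label{response}
Let $\theta$ be a scenario with bounded $b$. Let $(w_t)$ be progressively measurable with values in a compact subset of $(0,\infty)$. Let $(p_t)$ be a square-integrable martingale with deterministic $p_0$ and
\[
dp_t=\sqrt{R(\theta_t)p_t^2+cd/w_t}\;dB_t .
\]
Suppose that $(\theta,\nu^*)$ is integrable, has realized density $\nu[p_t,w_t,\theta_t]$, and has terminal wealth $X_T^*=\omega+p_T/2$. Then $\nu^*$ minimizes $M_\omega(\theta,\cdot)$. If $p_0=-2\lambda$, it also minimizes $J_\lambda(\theta,\cdot)$. In both cases every minimizer has the same realized density, $dt\otimes d\mathbb P$-a.e.
\end{lemma}

\begin{proof}
Let $(\theta,\nu)$ be integrable, with wealth $X$. Since $b$ and $\Sigma$ are bounded, $\E\sup_tX_t^2<\infty$. Omitting the time index, define $\xi>0$ by $\tr(\Sigma C)=cdw\xi^2$, and consider the vectors
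\[
e_1=\big(-p\,\Sigma^{-1/2}b,\ \sqrt{cd/w}\big),\qquad e_2=\big(\Sigma^{1/2}m,\ \xi\sqrt{cdw}\big)
\]
in $\R^{d+1}$. Their lengths are the diffusion coefficients of $p$ and of $X$. Integration by parts gives
\[
\E[p_T(X_T-x_0)]=\E\int_0^T\big(p\,b'm+|e_1||e_2|\big)dt .
\]
Here the stochastic integrals are true martingales by the Burkholder--Davis--Gundy inequality. By the Cauchy--Schwarz inequality,
\[
p\,b'm+|e_1||e_2|\ge p\,b'm+e_1'e_2=cd\,\xi .
\]

The Gaussian law maximizes entropy for a given covariance, and $\det(\Sigma C)\le(cw\xi^2)^d$ by the arithmetic-geometric mean inequality. Therefore $h(\nu_t)\ge h(\nu_t^*)-d\ln\xi$. Since $\xi-\ln\xi\ge1$, we obtain
\[
p\,b'm+|e_1||e_2|+c\,h(\nu_t)\ge cd+c\,h(\nu^*_t).
\]
Equality holds exactly when $\nu_t$ is Gaussian, $\Sigma C=cwI$ and $e_2=we_1$, that is, when $\nu_t=\nu_t^*$. With $\Delta=X_T-X_T^*$, it follows that
\[
Q:=\E[p_T\Delta]+H(\theta,\nu)-H(\theta,\nu^*)\ge0,
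\]
and that $Q=0$ only if the realized densities agree a.e.

Finally, $2(X_T^*-\omega)=p_T$ and $2(X_T^*-\E X_T^*)=p_T-p_0$. Hence
\begin{align*}
M_\omega(\theta,\nu)-M_\omega(\theta,\nu^*)&=\E\Delta^2+Q,\\
J_\lambda(\theta,\nu)-J_\lambda(\theta,\nu^*)&=\Var\Delta+Q-(p_0+2\lambda)\E\Delta ,
\end{align*}
which proves the lemma.
\end{proof}

\subsection{The saddle point theorem}

For $\omega\in\R$ define the Gaussian feedback policy
\begin{equation}\label{policy}
\nu^\omega_t(\cdot\,|x)=\mathcal N\Big(-\frac{U_y}{U_{yy}}\,\hat k(z),\ \frac{c}{U_{yy}}\,\hat\Sigma(z)^{-1}\Big),\qquad z=\frac{U_y^2}{U_{yy}},
\end{equation}
where the derivatives are evaluated at $(t,x-\omega)$. Define a scenario by
\begin{equation}\label{scenario}
\theta^\omega_t=\hat\theta\big(p_t^2w(t,p_t)\big),\qquad dp_t=\sqrt{2a(p_t,w(t,p_t))}\;dB_t,\qquad p_0=U_y(0,x_0-\omega).
\end{equation}
Finally put $V(\omega)=U(0,x_0-\omega)-(\omega-l)^2$.

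\begin{theorem}\label{main}
Under Hypothesis \ref{hyp}, the policy $\nu^\omega$ is admissible, the scenario $\theta^\omega$ is well defined, and the following hold.
\begin{itemize}
\item[(i)] For every $\omega\in\R$, every scenario $\theta$ and every policy $\nu$,
\[
M_\omega(\theta,\nu^\omega)\le M_\omega(\theta^\omega,\nu^\omega)=V(\omega)\le M_\omega(\theta^\omega,\nu).
\]
\item[(ii)] Let $\lambda\ge0$ and $\omega=x_0+W_p(0,2\lambda)$. Then $(\theta^\omega,\nu^\omega)$ is a saddle point of $J_\lambda$, and
\[
\min_\nu\sup_\theta J_\lambda(\theta,\nu)=\max_\theta\inf_\nu J_\lambda(\theta,\nu)=\lambda^2-W(0,2\lambda).
\]
\item[(iii)] In both games $\theta^\omega$ is the only worst scenario. Under $\theta^\omega$, every robust policy has the same realized density as $\nu^\omega$. Both statements hold up to $dt\otimes d\mathbb P$-null sets.
\item[(iv)] The function $V$ attains its maximum at some $\omega^*$, and $\E X_T=l$ for the pair $(\theta^{\omega^*},\nu^{\omega^*})$. For every scenario $\theta$ there is a multiplier $\omega(\theta)$ such that the pair $(\theta,\nu^{\omega(\theta)})$ satisfies
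\[
\E X_T=l,\qquad\Var X_T+H\le V(\omega^*).
\]
Under $\theta^{\omega^*}$, every integrable pair with $\E X_T=l$ has $\Var X_T+H\ge V(\omega^*)$.
\end{itemize}
\end{theorem}

Part (iv) is the form of the problem used in the proof in \cite{MZZ}, where the multiplier is adjusted to each scenario so that the target is met. In (i) and (ii) the policy does not depend on the scenario.

\begin{proof}
Write $y_t=X_t-\omega$.

\textit{Step 1: admissibility.} Put $p=U_y(t,y)$, $w=w(t,p)$ and $r=p\sqrt w$. The policy \eqref{policy} has mean $m=-\sqrt w\,r\hat k(r^2)$ and covariance $C=cw\hat\Sigma(r^2)^{-1}$. By Lemma \ref{path} and Proposition \ref{pde}, $m$ and $C^{1/2}$ are Lipschitz in $y$ on compact subsets of $[0,T)\times\R$. On all of $[0,T]\times\R$, Lemma \ref{path}(iii) gives
\begin{equation}\label{growth}
|m|^2+\tr C\le K(1+y^2),\qquad |h(\nu^\omega_t(\cdot\,|x))|\le K(1+|y|).
\end{equation}
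The diffusion coefficient in \eqref{wealth} is the Frobenius norm of the matrix $\Sigma_t^{1/2}(m,C^{1/2})$, and $\Sigma_t$ is bounded. So both coefficients are locally Lipschitz and of linear growth, with constants $K(1+|b_t|)$ for the drift and $K$ for the diffusion.

The standard theorem for such random coefficients \cite[Theorem 3.1.1]{PR} gives a unique strong solution on $[0,T)$. For large $K$, the process $(1+y_t^2)\exp\{-K\int_0^t(1+|b_s|)ds\}$ is a supermartingale. Hence $y$ has bounded paths and extends continuously to $T$.

The same reasoning applies to the equation for $p$ in \eqref{scenario}. It gives a martingale with $\E\sup_tp_t^2<\infty$. Since $\hat b$ is bounded, $\theta^\omega$ is a scenario with bounded drift.

\textit{Step 2: the guarantee of $\nu^\omega$.} Let $\theta$ be any scenario, and use $\nu^\omega$. Put $z_t=(U_y^2/U_{yy})(t,y_t)$. By It\^o's formula, \eqref{primal} and \eqref{H2}, the process
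\begin{equation}\label{super}
U(t,y_t)+c\int_0^th(\nu^\omega_s)ds
\end{equation}
has drift $\frac12D_{z_t}(\theta_t)\le0$. Let $\tau_n=\inf\{t:|y_t|\ge n\}\wedge T$. At time $t\wedge\tau_n$, the expectation of \eqref{super} is at most $U(0,y_0)$. Then \eqref{Ugrowth}, \eqref{growth} and Gronwall's lemma give $\E y_{t\wedge\tau_n}^2\le K(1+y_0^2)$. By Fatou's lemma,
\begin{equation}\label{moment}
\sup_{t\le T}\E y_t^2\le K(1+y_0^2).
\end{equation}
In particular $(\theta,\nu^\omega)$ is integrable.

Let $n\to\infty$, using Fatou's lemma for $U$ and dominated convergence for the entropy. This yields
\begin{equation}\label{upper}
\E y_T^2+H(\theta,\nu^\omega)\le U(0,y_0),
\end{equation}
that is, $M_\omega(\theta,\nu^\omega)\le V(\omega)$.

\textit{Step 3: proof of (i) and (ii).} Take $p_t$ from \eqref{scenario} and put $y_t^*=W_p(t,p_t)$. Then $p_t=U_y(t,y_t^*)$ and $y_0^*=x_0-\omega$. By It\^o's formula and \eqref{Wp},
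\begin{equation}\label{closed}
dy^*_t=-\hat R(z)\,pw\,dt+\sqrt{\hat R(z)p^2w^2+cdw}\;dB_t,
\end{equation}
where $p=U_y(t,y_t^*)$, $w=w(t,p)$ and $z=p^2w$. This is \eqref{wealth} for the pair $(\theta^\omega,\nu^\omega)$, whose wealth is therefore $\omega+y^*$.

For this pair the drift of \eqref{super} vanishes, and $\E\sup_t|y_t^*|^2<\infty$. So \eqref{upper} is an equality. Since $y_T^*=p_T/2$, Lemma \ref{response} applies with $w_t=w(t,p_t)$. This proves (i). We also have
\begin{equation}\label{mean}
\E X_T=\omega+p_0/2\qquad\text{for the pair }(\theta^\omega,\nu^\omega).
\end{equation}

For the multiplier in (ii) we have $p_0=-2\lambda$, because $W_p$ is odd. By Lemma \ref{response}, $\nu^\omega$ minimizes $J_\lambda(\theta^\omega,\cdot)$. For the other inequality we discard a square, as in \cite{PWZ}. By \eqref{embed} and \eqref{upper}, every scenario satisfies
\[
J_\lambda(\theta,\nu^\omega)\le U(0,y_0)+\lambda^2+2\lambda y_0=\lambda^2-W(0,2\lambda).
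\]
At $\theta^\omega$ the discarded square vanishes by \eqref{mean}, so equality holds. This proves (ii).

\textit{Step 4: proof of (iii).} A robust policy is a best response to $\theta^\omega$, so the claim about policies follows from Lemma \ref{response}.

Let $\theta$ be a worst scenario in either game. In both cases $\inf_\nu M_\omega(\theta,\nu)\ge V(\omega)$; for $J_\lambda$ this follows from \eqref{embed}. Let $E_N$ be the progressive set on which $|b_t|+|\Sigma_t^{-1}|\le N$. Let $\nu^N$ equal $\nu[U_y,1/U_{yy},\theta_t]$ on $E_N$ and $\nu^\omega$ elsewhere. This policy is admissible and satisfies \eqref{growth}, by the argument of Step 1.

Under $(\theta,\nu^N)$, the process corresponding to \eqref{super} has nonpositive drift. By \eqref{H1}, on $E_N$ this drift equals $-\Gamma_t$, where
\[
\Gamma_t=\tfrac12\{z_tR(\theta_t)-cL(\theta_t)\}-G(z_t)\ge0 .
\]
Repeating Step 2 gives
\[
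M_\omega(\theta,\nu^N)\le V(\omega)-\E\int_0^T\mathbf 1_{E_N}\Gamma_t\,dt .
\]
Thus $\Gamma=0$ a.e.\ on $E_N$. By the uniqueness in \eqref{static}, and because all maximizers of $L$ share the same covariance, a.e.\ on $E_N$ we have
\begin{equation}\label{ident}
\Sigma_t=\hat\Sigma(z_t),\qquad\text{and}\qquad b_t=\hat b(z_t)\ \text{ if }z_t>0 .
\end{equation}
When $z_t=0$, both $\nu^N$ and $\nu^\omega$ have mean zero. So the two policies agree along the wealth path of $(\theta,\nu^N)$. By pathwise uniqueness, that path is the wealth $X$ of $(\theta,\nu^\omega)$, whatever $N$ is.

Letting $N\to\infty$, we see that \eqref{ident} holds a.e.\ along $X$. Hence $X-\omega$ solves \eqref{closed}. The coefficients of \eqref{closed} are locally Lipschitz for $t<T$, so $X-\omega=y^*$. Finally $d\langle p\rangle_t\ge(cd/\overline w)\,dt$, so the occupation times formula shows that $z_t=p_t^2w(t,p_t)>0$ a.e. Now \eqref{ident} says that $\theta=\theta^\omega$ a.e.

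\textit{Step 5: proof of (iv).} By \eqref{Ugrowth}, $V(\omega)\to-\infty$ as $|\omega|\to\infty$, so a maximizer $\omega^*$ exists. The condition $V'(\omega^*)=0$ reads $\omega^*+p_0/2=l$. By \eqref{mean}, the target is met. If $\E X_T=l$, then $M_\omega=\Var X_T+H$ for every $\omega$. In view of (i), it remains only to find $\omega(\theta)$.

Fix $\theta$ and use $\nu^\omega$. The equation for $y$ depends on $\omega$ only through $y_0=x_0-\omega$. By the local Lipschitz property, $y_t$ is continuous in probability in $y_0$ for each $t<T$. By linear growth and the supermartingale in Step 1, $y_t\to y_T$ in probability as $t\uparrow T$, uniformly for bounded $y_0$. Together with \eqref{moment}, this shows that $\E y_T$ is continuous in $y_0$.

From \eqref{upper}, \eqref{Ugrowth}, \eqref{growth} and \eqref{moment},
\[
(\E y_T)^2\le\frac{y_0^2}{1+R_*T}+K(1+|y_0|).
\]
So $\E X_T=x_0-y_0+\E y_T$ tends to $\mp\infty$ as $y_0\to\pm\infty$. It therefore takes the value $l$.
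\end{proof}

\section{Effect of covariance uncertainty}\label{s4}

In this section we fix $\lambda\ge0$ and consider the game $J_\lambda$.

\subsection{Validity of the separation principle}

The equality $R_0=R_*$ holds exactly when some model in $\Theta$ has both the smallest Sharpe ratio and the largest determinant. This condition decides the form of the solution.

\begin{theorem}\label{dichotomy}
Assume Hypothesis \ref{hyp}. If $R_0=R_*$, then the worst scenario is the constant $\hat\theta(0)$, and the policy
\begin{equation}\label{plugin}
\mathcal N\Big(-\hat k(0)(x-\omega),\ \frac c2e^{R_*(T-t)}\hat\Sigma(0)^{-1}\Big),\qquad\omega=x_0+\lambda e^{R_*T},
\end{equation}
is robust. If $R_0>R_*$, then:
\begin{itemize}
\item[(i)] For every $t\in(0,T)$, the law of $R(\theta_t^\omega)$ has support $[R_*,R_0]$. In particular, no deterministic scenario is worst.
\item[(ii)] No robust policy has a covariance that is a function of time alone. In particular, the optimal policy of a constant model is never robust.
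\item[(iii)] $U$ is not of the form $A_2(t)y^2+A_1(t)y+A_0(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $R_0=R_*$, then $\hat\theta(z)=\hat\theta(0)$ for all $z$, and $G(z)=G(0)+R_*z/2$. Equation \eqref{dual} then has a quadratic solution with $w=\frac12e^{R_*(T-t)}$, and \eqref{policy} becomes \eqref{plugin}.

Now let $R_0>R_*$. We first show that $p_t$ has full support for $t\in(0,T)$. By the Dambis--Dubins--Schwarz theorem, $p_s=\tilde B(\langle p\rangle_s)$ for a Brownian motion $\tilde B$ started at $p_0$. Given a bounded open interval $I$, choose $N$ with $I\cup\{p_0\}\subset(-N,N)$. While $|p_s|\le N$, we have $k_1\le d\langle p\rangle_s/ds\le k_2$ for some positive constants $k_1,k_2$. With positive probability, $|\tilde B|<N$ on $[0,k_2t]$ and $\tilde B\in I$ on $[k_1t,k_2t]$. On this event $p$ stays in $(-N,N)$ up to time $t$, and so $p_t\in I$.

The continuous map $p\mapsto\hat R(p^2w(t,p))$ has its range between $(R_*,R_0]$ and $[R_*,R_0]$. Together with Theorem \ref{main}(iii), this proves (i).

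Suppose a robust policy has deterministic covariance. By Theorem \ref{main}(iii) and full support, the matrix $w(t,p)\hat\Sigma(p^2w(t,p))^{-1}$ is independent of $p$ for a.e.\ $t$. Letting $t\to T$, where $w=1/2$, shows that $\hat\Sigma$ is constant. Then every $\hat\theta(z)$ maximizes $L$, so $\hat R(z)\ge R_0$. This contradicts $\hat R(z)\to R_*$, and proves (ii).

If $U$ were quadratic, so would be $W$. Then $F(p,1/2)=-W_t(T,p)$ would be an even polynomial of degree at most two. So $G$ would be affine and $\hat R$ constant, again a contradiction.
\end{proof}

A known covariance always falls under the first case, which recovers the saddle point of \cite{MZZ}. The next example shows that the second case arises for the simplest correlation uncertainty, and that it matters.

Take $d=2$, $b=(\beta,\beta)'$ with $\beta>0$, unit variances, and correlation $\rho\in[0,\bar\rho]$ with $0<\bar\rho<1$. Then
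\[
R=\frac{2\beta^2}{1+\rho},\qquad L=\ln(1-\rho^2),\qquad R_0=2\beta^2>R_*>\beta^2 .
\]
The correlation of $\hat\theta(z)$ is the smaller of $\bar\rho$ and the nonnegative root of $c\rho(1+\rho)=z\beta^2(1-\rho)$. Thus the adversary decorrelates the assets when wealth is close to $\omega$ and correlates them when it is far away. By Theorem \ref{main}(ii) and \eqref{bounds}, the value of the game is at most
\[
-\lambda^2\beta^2T-cT\ln(\pi c),
\]
whatever $\bar\rho$ is.

The minimal Sharpe ratio rule instead uses \eqref{plugin} with $\hat\theta(0)$ replaced by the model $\rho=\bar\rho$. In the scenario $\rho\equiv0$, It\^o's formula gives
\[
\frac{d}{dt}\Var X_t\ge-2R_*\Var X_t+\frac{c\,e^{R_*(T-t)}}{1-\bar\rho^2},\qquad\text{so}\qquad\Var X_T\ge\frac{cTe^{-2\beta^2T}}{1-\bar\rho^2}.
\]
As $\bar\rho\uparrow1$, the mean stays bounded and $H=\frac{cT}{2}\ln(1-\bar\rho^2)+O(1)$. Hence the worst-case cost of this rule tends to $+\infty$. For $\rho\in[0,1)$ no model has minimal Sharpe ratio, but Hypothesis \ref{hyp} holds and Theorem \ref{main} still applies.

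\subsection{Deterministic scenarios}

If the adversary must fix the coefficients in advance, no partial differential equation is needed. Since $\hat R$ is continuous and nonincreasing, the equation
\[
\zeta=2\lambda^2\exp\int_0^T\hat R(\zeta+2\kappa t)\,dt
\]
has a unique solution $\zeta\ge0$. Put
\[
\bar z_t=\zeta+2\kappa t,\qquad\bar\theta_t=\hat\theta(\bar z_t),\qquad w_t=\tfrac12\exp\int_t^T\hat R(\bar z_s)ds,\qquad\bar\omega=x_0+2\lambda w_0 .
\]

\begin{proposition}
Assume Hypothesis \ref{hyp}, and restrict the adversary to deterministic scenarios. Then $\bar\theta$ and the policy
\[
\bar\nu_t(\cdot\,|x)=\mathcal N\big(-\hat k(\bar z_t)(x-\bar\omega),\ cw_t\hat\Sigma(\bar z_t)^{-1}\big)
\]
form a saddle point of $J_\lambda$. Its value is
\[
\lambda^2-\frac\zeta2+\int_0^T\Big(\frac c2\hat L(\bar z_t)-\kappa t\hat R(\bar z_t)\Big)dt-\kappa T\ln(\pi c).
\]
This equals $\lambda^2-W(0,2\lambda)$ if $R_0=R_*$, and is strictly smaller otherwise.
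\end{proposition}

\begin{proof}
Use $\bar\nu$ in a deterministic scenario $\theta$, and put $\eta_t=\E(X_t-\bar\omega)^2/w_t$. Then $\eta_0=4\lambda^2w_0=\zeta$. Let
\[
\alpha_t=\hat R(\bar z_t)-2\hat k(\bar z_t)'b_t+\hat k(\bar z_t)'\Sigma_t\hat k(\bar z_t).
\]
It\^o's formula gives $\dot\eta_t=\alpha_t\eta_t+c\tr(\hat\Sigma(\bar z_t)^{-1}\Sigma_t)$. Therefore
\[
\frac d{dt}(\eta_t-\bar z_t)=\alpha_t(\eta_t-\bar z_t)+D_{\bar z_t}(\theta_t).
\]
By Lemma \ref{path}(i), $\E(X_T-\bar\omega)^2\le\bar z_T/2$, with equality at $\bar\theta$. The entropy term does not depend on $\theta$.

Under $\bar\theta$, the process $p_t=(X_t-\bar\omega)/w_t$ satisfies the assumptions of Lemma \ref{response}, with $p_0=-2\lambda$. So $\bar\nu$ is a best response to $\bar\theta$, and $\E X_T=\bar\omega-\lambda$. By \eqref{embed}, $\bar\theta$ also maximizes $J_\lambda(\cdot,\bar\nu)$, and the value is
\[
\bar z_T/2+H(\bar\theta,\bar\nu)+\lambda^2-4\lambda^2w_0 .
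\]
Inserting the Gaussian entropy gives the stated formula.

If $R_0=R_*$, this saddle point is the one in Theorem \ref{dichotomy}. If $R_0>R_*$, equality of the two values would make $\bar\theta$ a worst scenario of the unrestricted game. This contradicts Theorem \ref{dichotomy}(i).
\end{proof}

\section{Conclusion}\label{s5}

Under Hypothesis \ref{hyp}, the exploratory mean-variance game with uncertain drift and covariance has a saddle point with a Gaussian policy. The worst model moves along the solution path of \eqref{static}. Near the wealth level $\omega$ it makes exploration expensive, and far from $\omega$ it makes the Sharpe ratio small. The minimal Sharpe ratio rule is correct exactly when this path is a single point.

The uncertainty set here is constant in time and portfolios are unconstrained. As in \cite{MZZ}, scenarios are adapted to the filtration that drives the exploratory wealth. We have solved this game and its deterministic restriction. We have not treated the intermediate game in which the adversary observes prices but not the investor's sampling noise.

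\appendix

\section{The proof of Lemma \ref{path}}\label{A}

For any $u\in\R^d$,
\begin{equation}\label{sq}
2u'b-u'\Sigma u=R(\theta)-|u-k(\theta)|_\Sigma^2,\qquad\text{where }|e|_\Sigma^2=e'\Sigma e .
\end{equation}
So $R$ is a supremum of linear functions of $\theta$, and is convex. It is strictly convex in $b$ for fixed $\Sigma$, and $-L$ is strictly convex in $\Sigma$.

\textit{Existence and (i).} The maximizers of $L$ share one covariance matrix $\Sigma_0$, and their drifts form a closed convex set. Hence $\hat\theta(0)$ exists and is unique. The first-order condition for $L$ is $\tr(\Sigma_0^{-1}\Sigma)\le d$ on $\Theta$. This is (i) at $z=0$, and it shows that $\Sigma$ is bounded on $\Theta$.

Let $z>0$. Any $\theta$ that does at least as well as $\hat\theta(0)$ in \eqref{static} belongs to
\[
\Theta_z=\{\theta\in\Theta:\ R(\theta)\le R_0,\ L(\theta)\ge\hat L(0)-zR_0/c\}.
\]
On this set $\Sigma$ is bounded, $\det\Sigma$ is bounded below, and $b$ is bounded. So $\Theta_z$ is compact and a minimizer exists. It is unique by the two strict convexity properties. The derivative of $zR-cL$ at $\hat\theta(z)$ in the direction $\theta-\hat\theta(z)$ equals $-D_z(\theta)$. This proves (i).

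\textit{Growth.} By \eqref{sq}, part (i) can be written as
\begin{equation}\label{VI}
z\big\{\hat R(z)-R(\theta)+|\hat k(z)-k(\theta)|_\Sigma^2\big\}+c\tr(\hat\Sigma(z)^{-1}\Sigma)\le cd .
\end{equation}
Thus $z(\hat R(z)-R_*)\le cd$, and $\hat R(z)\to R_*$. Taking $\theta=\hat\theta(0)$ gives
\[
z|\hat k(z)-\hat k(0)|_{\Sigma_0}^2+c\tr(\hat\Sigma(z)^{-1}\Sigma_0)\le cd+zR_0 .
\]
This bounds $\tr\hat\Sigma(z)^{-1}$ as claimed, and bounds $\hat k(z)$ for $z\ge1$. For $z\le1$ we use the compactness of $\Theta_1$. Since $\hat b=\hat\Sigma\hat k$, part (iii) follows.

\textit{Regularity.} Let $0\le z_1<z_2\le Z$. Subscripts $1,2$ denote values at $\hat\theta(z_1),\hat\theta(z_2)$, and $\delta$ denotes their difference. Both points lie in $\Theta_Z$, and constants may now depend on $Z$. Apply \eqref{VI} at $z_1$ with $\theta=\hat\theta(z_2)$, then at $z_2$ with $\theta=\hat\theta(z_1)$, and add:
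\[
z_1|\delta k|_{\Sigma_2}^2+z_2|\delta k|_{\Sigma_1}^2+c\tr(\Sigma_1^{-1}\delta\Sigma\,\Sigma_2^{-1}\delta\Sigma)\le(z_2-z_1)(R_1-R_2).
\]
The left side is at least $K^{-1}(z_2|\delta k|^2+|\delta\Sigma|^2)$. In particular $R_1\ge R_2$.

Put $S=|\delta k|+|\delta\Sigma|$. Since $R=k'\Sigma k$, we have $|\delta R|\le KS$. It follows first that $z_2S\le K(z_2-z_1)$, and then that $|\delta\Sigma|^2\le K(z_2-z_1)^2/z_2$. Write $z_i=r_i^2$ with $r_i\ge0$, so that $z_2-z_1\le2r_2(r_2-r_1)$. Then
\[
|\delta\Sigma|+r_2|\delta k|+r_2|\delta R|\le K(r_2-r_1).
\]
This proves (iv) on $[0,\infty)$, and on $\R$ by parity. It also gives continuity of $\hat\theta$ on $(0,\infty)$.

As $z\downarrow0$, every limit point of $\hat\theta(z)\in\Theta_z$ maximizes $L$ and has $R\le R_0$. It therefore equals $\hat\theta(0)$. Finally, the definition of $G$ gives
\[
R_2\le\frac{2(G(z_2)-G(z_1))}{z_2-z_1}\le R_1 ,
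\]
so $G'=\hat R/2$. This completes (ii). \qed

\section{The proof of Proposition \ref{pde}}\label{B}

We use three classical facts about the linear problem
\[
u_\tau=\alpha(\tau,p)u_{pp}\ \text{ in }Q_n=(0,T]\times(-n,n),\qquad u=\varphi(p)\ \text{ on the parabolic boundary},
\]
where $\alpha$ is positive and H\"older continuous on $\overline Q_n$, and $\varphi$ is Lipschitz.
\begin{itemize}
\item[(a)] There is a unique solution in $C(\overline Q_n)\cap C^{1,2}(Q_n)$, and the comparison principle holds \cite[Chapters 2--3]{Friedman}.
\item[(b)] The solution is H\"older continuous on $\overline Q_n$. The exponent and the norm depend only on $n$, $T$, bounds for $\alpha$, $1/\alpha$, $|u|$, and the Lipschitz constant of $\varphi$. For $N+1\le n$, the same estimate holds on $\overline Q_N$ in terms of $N$, $T$ and the corresponding bounds on $\overline Q_{N+1}$ only. These are the Krylov--Safonov estimates, up to the boundary; see \cite{KS} and \cite[Chapter VII]{Lieberman}.
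\item[(c)] On compact subsets of $Q_n$, the H\"older norms of $u_\tau$, $u_p$ and $u_{pp}$ are controlled by local bounds for $|u|$, $1/\alpha$ and the H\"older norm of $\alpha$. These are the interior Schauder estimates \cite[Chapter 3]{Friedman}.
\end{itemize}

\textit{Step 1: a truncated equation for the time derivative.} By Lemma \ref{path}, $F$ is $C^1$. The function $a$ is positive, and it is locally Lipschitz because $a=(r^2\hat R(r^2)/2+\kappa)/w$ with $r=p\sqrt w$. Moreover
\begin{equation}\label{Fb}
\tfrac12R_*p^2w+\kappa\ln(2w)\le F(p,w)-\gamma\le\tfrac12R_0p^2w+\kappa\ln(2w).
\end{equation}
So $F(p,\cdot)$ is an increasing bijection from $(0,\infty)$ onto $\R$. Its inverse $\Phi(p,q)$ is jointly $C^1$, with $\Phi_q=1/a$.

Formally, $q=F(p,W_{pp})$ satisfies $q_\tau=a\,q_{pp}$ in the reversed time $\tau=T-t$. We truncate the coefficient and set
\[
A(p,q)=a\big(p,\ \min\{\max\{\Phi(p,q),\underline w\},\overline w\}\big),\qquad\varphi(p)=F(p,1/2),\qquad\psi(p)=\frac{R_*p^2}{4}+\kappa .
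\]
The function $A$ is locally Lipschitz, and
\begin{equation}\label{Ab}
\frac{\kappa}{\overline w}\le A(p,q)\le\frac{R_0p^2}{2}+\frac{\kappa}{\underline w}=\frac{2R_0}{R_*}\psi(p).
\end{equation}

\textit{Step 2: barriers and existence.} Put
\[
\underline q=\gamma+\frac{R_*p^2}{4},\qquad\overline q=\gamma+\frac{R_0}{R_*}e^{R_0\tau}\psi(p).
\]
By \eqref{Fb}, $\underline q\le\varphi\le\overline q$. For every coefficient $\alpha$ obeying the bounds \eqref{Ab}, we have $\underline q_\tau\le\alpha\underline q_{pp}$ and $\overline q_\tau\ge\alpha\overline q_{pp}$.

For H\"older continuous $v$ on $\overline Q_n$, let $\mathcal Tv$ solve the linear problem with $\alpha=A(p,v)$. By (a), $\underline q\le\mathcal Tv\le\overline q$. By (b), $\mathcal Tv$ lies in a closed H\"older ball that does not depend on $v$. This ball is compact and convex in $C(\overline Q_n)$. The map $\mathcal T$ is continuous on it, by (c) and the uniqueness in (a). Schauder's fixed point theorem gives a fixed point $q^n$.

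The barriers and \eqref{Ab} do not depend on $n$. So (b) and (c) bound the $q^n$ locally, uniformly in $n$, and a subsequence converges. Returning to the time variable $t$, we obtain $q\in C([0,T]\times\R)\cap C^{1,2}([0,T)\times\R)$ with
\[
q_t+A(p,q)q_{pp}=0,\qquad q(T,\cdot)=\varphi,\qquad\gamma+\frac{R_*p^2}{4}\le q\le\gamma+\Lambda\psi(p).
\]

\textit{Step 3: removing the truncation.} We have $2\underline w\le1$ and $e^\Lambda\ge\Lambda$, so \eqref{Fb} gives
\[
F(p,\underline w)\le\gamma+\frac{R_*p^2}{4},\qquad F(p,\overline w)\ge\gamma+\Lambda\psi(p).
\]
Hence $w:=\Phi(p,q)$ takes values in $[\underline w,\overline w]$, and $A(p,q)=a(p,w)$. The function $w$ is continuous, equals $1/2$ at $t=T$, and is $C^1$ for $t<T$. It satisfies $\partial_tw=q_t/a=-q_{pp}$.

Define
\[
W(t,p)=\frac{p^2}{4}+\int_t^Tq(s,p)\,ds .
\]
The lower bound on $q$ gives the bound on $W(0,p)$ in \eqref{bounds}. For $t<t_1<T$,
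\[
\partial_{pp}\int_t^{t_1}q(s,p)\,ds=w(t,p)-w(t_1,p).
\]
Both the integral and the right side converge locally uniformly as $t_1\uparrow T$. So $W_{pp}=w$, and $W_p$ is continuous by interpolation. Since $W_t=-q=-F(p,w)$, the function $W$ is a $C^{1,2}$ solution of \eqref{dual}.

For $t<T$ we have $W_{pt}=-q_p$ and $W_{ppp}=w_p$, and both are continuous. Differentiating $q=F(p,w)$ in $p$ gives $q_p=\hat R(p^2w)pw+a\,w_p$. This is \eqref{Wp}.

\textit{Step 4: uniqueness.} Let $u$ be the difference of two solutions in the stated class. Integrating \eqref{dual} in time gives $|u|\le K(1+p^2)$. By the mean value theorem, $u_t+\tilde a\,u_{pp}=0$ with $0<\tilde a\le K(1+p^2)$. For large $K'$, the function $\chi=e^{K'(T-t)}(1+p^4)$ satisfies $\chi_t+\tilde a\chi_{pp}<0$. The maximum principle then gives $|u|\le\varepsilon\chi$ for every $\varepsilon>0$, so $u=0$. Since $W(t,-p)$ is also a solution, $W$ is even. \qed

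\begin{thebibliography}{99}

\bibitem{Au}
{\sc A.~Au}, {\em Action-space entropy regularization in Bayesian Markowitz}, arXiv:2602.16862 (2026).

\bibitem{Bismut}
{\sc J.-M.~Bismut}, {\em Conjugate convex functions in optimal stochastic control}, Journal of Mathematical Analysis and Applications, 44 (1973), pp.~384--404.

\bibitem{Friedman}
{\sc A.~Friedman}, {\em Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{HWW}
{\sc J.~Hou, L.~Wei, and G.~Wang}, {\em Reinforcement learning framework for stochastic optimal control problem under model uncertainty}, arXiv:2511.06881 (2025).

\bibitem{IP}
{\sc A.~Ismail and H.~Pham}, {\em Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix}, Mathematical Finance, 29 (2019), pp.~174--207.

\bibitem{JZ}
{\sc H.~Jin and X.~Y.~Zhou}, {\em Continuous-time portfolio selection under ambiguity}, Mathematical Control and Related Fields, 5 (2015), pp.~475--488.

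\bibitem{KLS}
{\sc I.~Karatzas, J.~P.~Lehoczky, and S.~E.~Shreve}, {\em Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon}, SIAM Journal on Control and Optimization, 25 (1987), pp.~1557--1586.

\bibitem{KS}
{\sc N.~V.~Krylov and M.~V.~Safonov}, {\em A certain property of solutions of parabolic equations with measurable coefficients}, Mathematics of the USSR-Izvestiya, 16 (1981), pp.~151--164.

\bibitem{LFF}
{\sc Z.~Li, C.~Fei, and W.~Fei}, {\em Research on optimal control problem based on reinforcement learning under Knightian uncertainty}, arXiv:2506.13207 (2025).

\bibitem{Lieberman}
{\sc G.~M.~Lieberman}, {\em Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{MZZ}
{\sc C.~Mou, W.~Zhang, and C.~Zhou}, {\em Robust exploratory mean-variance problem with drift uncertainty}, arXiv:2108.04100 (2021).

\bibitem{PWZ}
{\sc H.~Pham, X.~Wei, and C.~Zhou}, {\em Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach}, Mathematical Finance, 32 (2022), pp.~349--404; arXiv:1809.01464.

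\bibitem{PR}
{\sc C.~Pr\'ev\^ot and M.~R\"ockner}, {\em A Concise Course on Stochastic Partial Differential Equations}, Lecture Notes in Mathematics 1905, Springer, 2007.

\bibitem{VBW}
{\sc L.~Vandenberghe, S.~Boyd, and S.-P.~Wu}, {\em Determinant maximization with linear matrix inequality constraints}, SIAM Journal on Matrix Analysis and Applications, 19 (1998), pp.~499--533.

\bibitem{Wang}
{\sc H.~Wang}, {\em Large scale continuous-time mean-variance portfolio allocation via reinforcement learning}, arXiv:1907.11718 (2019).

\bibitem{WZZ}
{\sc H.~Wang, T.~Zariphopoulou, and X.~Y.~Zhou}, {\em Reinforcement learning in continuous time and space: a stochastic control approach}, Journal of Machine Learning Research, 21 (2020), pp.~1--34.

\bibitem{WZ}
{\sc H.~Wang and X.~Y.~Zhou}, {\em Continuous-time mean-variance portfolio selection: a reinforcement learning framework}, Mathematical Finance, 30 (2020), pp.~1273--1308.

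\bibitem{YWP}
{\sc J.~Ye, H.~Y.~Wong, and K.~Park}, {\em Robust exploratory stopping under ambiguity in reinforcement learning}, arXiv:2510.10260 (2025).

\bibitem{ZL}
{\sc X.~Y.~Zhou and D.~Li}, {\em Continuous-time mean-variance portfolio selection: a stochastic LQ framework}, Applied Mathematics and Optimization, 42 (2000), pp.~19--33.

\end{thebibliography}
\end{document}
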